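# Robust Nonsequential Search: Fixed Samples Are Minimax under Discounting and Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual searches with free recall among finitely many sources of independent offers and knows none of their distributions. The cost of search is a discount factor that may depend on the whole sequence of inspections. She commits to a rule, which is judged ex ante by the fraction of the Bayesian optimal payoff that it secures under every prior. We prove that if offers have no known upper bound, or if there is no outside option, then a fixed-sample rule is optimal among all sequential rules. With one source and a constant discount factor $\delta$, we obtain the optimal fraction in closed form. It tends to $1/e$ as $\delta\to1$. If the offers of this source lie in $[0,1]$ and the outside option is positive, then a declining reservation value is optimal, provided that the outside option is at least $1/23$ or $\delta\le1/2$.

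## 1 Introduction

This paper asks whether a searcher who has no prior should react to what she finds. Think of a firm that commissions prototypes from several laboratories. Each prototype takes time, delay is costly, and the firm can always return to an earlier design. Stigler (1961) proposed to fix the sample in advance and take its best element. The theory of McCall (1970) and Weitzman (1979) displaced this proposal, because a searcher who knows the distributions does better by proceeding sequentially. If she does not know them, as in Rothschild (1974), the case for sequential search seems stronger still, since every offer is then also a piece of evidence.

Schlag and Zapechelnyuk (2016, 2021) look for a rule that earns a large fraction of the optimal payoff under all priors. They impose this guarantee after every history, however unlikely. For one source of unbounded i.i.d. offers, the best such guarantee is $1/4$. A searcher who can commit to her rule needs the guarantee only at the outset, and Schlag and Zapechelnyuk (2021, Section 1) describe this ex ante problem as unsolved. Their argument for ignoring past observations relies on the weight given to unlikely histories, so it does not apply ex ante. A rule may now count ties, estimate tails, or move toward sources that have done well.

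Our main result is that none of this improves the guarantee when the scale of offers is unknown. By this we mean that offers have no known upper bound, or that there is no outside option. It is then optimal to choose the inspections in advance, possibly by a lottery, and to carry them out whatever they reveal. The result holds for any finite number of sources and any discount factor that falls to zero as inspections accumulate. It allows for unequal delays, travel times, deadlines and precedence constraints. Costs must be multiplicative, and we make no claim about additive costs.

The proof rests on a family of priors under which the individual learns about the distributions but does not learn whether she already holds the best possible offer. The posterior probability of that event depends on where she has looked and not on what she has seen. The family is rich enough to hold every sequential rule down to the guarantee of the best fixed-sample rule.

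For one source the solution is explicit. Suppose that offers are unbounded, the outside option is positive, and $\delta=0.9$. Then one should take exactly nine offers. This secures $0.9^9\approx0.387$ of the optimal payoff under every prior, and no rule secures more. For general $\delta$ the ratio lies between $1/e$ and $1/2$. The same guarantee holds against a searcher with perfect foresight, even if offers are only stationary.

When the scale is known, it makes sense to stop after an excellent offer. We solve this case for one source with offers in $[0,1]$, a constant discount factor $\delta$, and a positive outside option $a$, under the condition that $a\ge1/23$ or $\delta\le1/2$. The optimal rule has a reservation value that declines until a deadline. For the remaining parameters we obtain bounds and the limit as $a\to0$, but not the exact ratio.

Search without priors under commitment was studied by Bergemann and Schlag (2011) and Parakhonyak and Sobolev (2015), with regret measured in hindsight. Auster and Che (2026) solve a minimax regret version of Weitzman's problem with additive costs and a prize of known size. Their optimal rule stops as soon as the prize is found. Closest in spirit to our result are the findings that rank-based rules are minimax for stopping without recall (Samuels 1981; Gnedin 1994; Correa, Dütting, Fischer and Schewior 2019). We borrow the use of widely spaced values from the last of these papers. In our problem even ranks can be ignored, both for when to stop and for where to search. Our priors are stick-breaking distributions, related to the neutral priors of Doksum (1974). Worst-case optimality of nonadaptive methods is also known for linear problems of numerical analysis, for different reasons (see Novak 1996). Finally, Gastwirth (1976) showed that reservation price rules are sensitive to misspecification, and De los Santos, Hortaçsu and Wildenbeest (2012) found that fixed-sample search describes online shoppers better than sequential search does.

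## 2 Model

### 2.1 Preliminaries

There is a finite set $I$ of sources. Each inspection of source $i$ yields an independent offer from a distribution $F_i$. An *environment* is a profile $F=(F_i)_{i\in I}$ of distributions with bounded supports in $[0,\bar x]$. The individual knows $\bar x\in(0,\infty]$ but not $F$. She has an outside option $a\in[0,\bar x)$. We say that the *scale is unknown* if $\bar x=\infty$ or $a=0$.

A *route* $r=(i_1,\dots,i_t)$ is a finite sequence of sources, possibly empty and possibly with repetitions. If the individual stops after route $r$, having received offers $x_1,\dots,x_t$, her payoff is
$$d(r)\,y_t,\qquad\text{where } y_t=\max\{a,x_1,\dots,x_t\}.$$
Searching forever yields zero. The discount factor $d(r)\in[0,1]$ is known. We assume that it equals 1 on the empty route, is positive on some nonempty route, weakly decreases when a route is extended, and tends to zero as the length of the route tends to infinity.

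The model of Schlag and Zapechelnyuk (2021) has one source and $d(r)=\delta^t$. Weitzman's boxes with time lags correspond to $d(r)=\delta_{i_1}\cdots\delta_{i_t}$ on routes without repetitions and $d(r)=0$ otherwise. Other restrictions are imposed in the same way, by setting $d=0$ on forbidden routes.

A *search rule* $p$ specifies, after each history of inspections and offers, a lottery over stopping and inspecting one of the sources. Equivalently, all randomization can be carried out at the start. A *fixed-sample rule* draws a route from a lottery $Q$, follows it to its end, and stops.

### 2.2 Performance criterion

Let $U^p(F)$ be the ex ante expected payoff of rule $p$, and let $V(F)=\sup_pU^p(F)$ be the payoff of an expert who knows $F$. The *ex ante competitive ratio* of $p$ and its optimal value are
$$R^p=\inf_{F:\,V(F)>0}\frac{U^p(F)}{V(F)},\qquad R^*=\sup_pR^p .$$
A rule is *optimal* if $R^p=R^*$. A Bayesian cannot earn more than the prior expectation of $V(F)$. Hence $R^p$ is also the largest fraction of the Bayesian optimal payoff that $p$ secures under all priors.

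## 3 Fixed Samples and Learning

### 3.1 Fixed samples

Consider an auxiliary problem in which there is a prize worth 1, and each inspection of source $i$ finds it with probability $\sigma_i$. For $\sigma\in[0,1]^I$, the route $r=(i_1,\dots,i_t)$ finds the prize with probability
$$g_\sigma(r)=1-\prod_{l=1}^t(1-\sigma_{i_l}).$$
An expert who knows $\sigma$ and stops at the first success earns
$$v(\sigma)=\sup_{i_1,i_2,\dots}\ \sum_{t\ge1}d(i_1,\dots,i_t)\,\sigma_{i_t}\prod_{l<t}(1-\sigma_{i_l}).$$
Put $v_0=1$ if $a>0$ and $v_0=0$ if $a=0$. Define $\Gamma$ as the largest $\rho$ for which some lottery $Q$ over routes satisfies
$$\sum_rQ(r)d(r)g_\sigma(r)\ge\rho\,v(\sigma)\quad\text{for all }\sigma\in[0,1]^I,\tag{1}$$
$$\sum_rQ(r)d(r)\ge\rho\,v_0.\tag{2}$$
Thus $\Gamma$ is the value of a hide-and-seek game in which the seeker receives no feedback. Condition (2) protects the outside option.

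**Lemma 1.** *The number $\Gamma$ is well defined, and some fixed-sample rule has an ex ante competitive ratio of at least $\Gamma$.*

The reason is that any environment splits into auxiliary problems, one for each threshold that an offer might exceed. All proofs are in the Appendix.

### 3.2 Learning

In the auxiliary problem a fixed-sample rule is wasteful, because it keeps searching after the prize is found. To show that sequential rules cannot avoid this waste, we need environments in which the prize cannot be recognized.

Take vectors $\sigma^1,\dots,\sigma^J\in[0,1]^I$, a probability vector $(w_0,\dots,w_J)$ with $w_0>0$, and numbers $b>0$ and $M>1$. A *ladder prior* selects an environment as follows. Draw labels $k_1,k_2,\dots$ independently from $w$, and let $K$ be the number of labels that precede the first 0. The ladder has rungs $1,\dots,K$, and rung $j$ carries the vector $\sigma^{k_j}$. The labels are drawn once and remain fixed.

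At each inspection of source $i$, an independent coin is tossed for every rung $j$, with success probability $\sigma_i^{k_j}$. The *level* of the offer is the highest successful rung, or 0 if there is none. An offer of level $j$ is worth $bM^j$. Given the labels, the offers of each source are i.i.d. with finite support. Define
$$G(r)=w_0+\sum_{k=1}^Jw_k\,g_{\sigma^k}(r).$$

**Lemma 2.** *Consider a ladder prior, a search rule, and a history of positive probability with route $r$. Let $j$ be the highest level observed, with $j=0$ for the empty history. Then the posterior probability that $K=j$ is $G(r)$.*

The individual may have seen her best offer once or a hundred times. It may be close to the other offers or far above them. This tells her about the rungs that she has reached, but the part of the ladder above them always looks like a new ladder on which route $r$ has found nothing.

### 3.3 Optimality of fixed samples

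**Theorem 1.** *If the scale is unknown, then $R^*=\Gamma$, and a fixed-sample rule is optimal among all search rules. If $a>0$ and $\bar x<\infty$, then $R^*\ge\Gamma$, and $R^*\to\Gamma$ as $a/\bar x\to0$ for fixed $I$ and $d$.*

The proof builds the ladder from a nearly optimal mixed strategy of the hider in the game (1)–(2). The weight on constraint (2) becomes the probability $w_0$ that the ladder ends. When $M$ is large, only the top level matters for payoffs. By Lemma 2, an individual who stops after route $r$ expects about $d(r)G(r)$ times the top value, whatever made her choose that route. This is the payoff of the seeker who receives no feedback.

## 4 Optimal Performance

### 4.1 Pandora's boxes

When each source can be inspected only once, Theorem 1 reduces the problem to a finite linear program.

**Corollary 1.** *Suppose that the scale is unknown and that $d=0$ on routes with repetitions. Let $\bar d_i$ be the largest $d(r)$ over routes that contain $i$. Then $R^*$ is the largest $\rho$ for which some lottery $Q$ satisfies (2) and*
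$$\sum_{r\ni i}Q(r)d(r)\ge\rho\,\bar d_i\quad\text{for all }i\in I.$$

Given Theorem 1, the reduction to a single hidden prize parallels Lemma 1 of Auster and Che (2026).

### 4.2 One source with unknown scale

With one source, write $d_t$ for the discount factor after $t$ offers. Let
$$m=\sum_{t\ge1}d_t,\qquad \bar s=\begin{cases}m,&\text{if }a>0,\\ m/d_1,&\text{if }a=0.\end{cases}$$
To handle fractional sample sizes, let $\xi$ be uniform on $[0,1)$ and put $N_s=\lfloor s+\xi\rfloor$. Let $D(s)=\mathrm E[1/d_{N_s}]$ be the linear interpolation of $1/d_t$, on the range where $d_t>0$.

**Proposition 1.** *Suppose that there is one source, the scale is unknown, $m<\infty$, and $D$ is convex. Then*
$$R^*=\max_{0<s\le\bar s}\frac{s}{mD(s)}.\tag{3}$$
*For a maximizer $s$, it is optimal to take $t$ offers with probability $\Pr(N_s=t)/(d_tD(s))$. This rule earns at least $R^*\,\mathrm E[\sup_td_ty_t]$ for every stationary sequence of nonnegative offers with a finite mean.*

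So the optimal ratio is unchanged if independence is weakened to stationarity and the expert is given perfect foresight. The assumptions cover exponential discounting, with or without a known horizon, and hyperbolic discounting $d_t=(1+\kappa t)^{-\nu}$ with $\kappa>0$ and $\nu>1$.

**Corollary 2.** *Suppose that there is one source and $d_t=\delta^t$ with $0<\delta<1$, so that $m=\delta/(1-\delta)$.*

*(a) If $a>0$ and $\bar x=\infty$, then a lottery over $\lfloor m\rfloor$ and $\lceil m\rceil$ offers is optimal, and*
$$R^*=\frac{m\,\delta^{\lfloor m\rfloor}}{2m-\lfloor m\rfloor}\in\Big(\frac1e,\frac12\Big].\tag{4}$$

*(b) If $a=0$, then taking $\lceil m\rceil$ offers is optimal for every $\bar x$, and $R^*=\lceil m\rceil\delta^{\lceil m\rceil}/m$.*

*In both cases $R^*\to1/e$ as $\delta\to1$.*

When $m$ is an integer, the two cases agree and no randomization is needed. Some values are shown below.

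| $\delta$ | 1/2 | 2/3 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Sample size | 1 | 2 | 4 | 9 | 19 | 99 |
| $R^*$ | 0.500 | 0.444 | 0.410 | 0.387 | 0.377 | 0.370 |

If the guarantee is required after every history, then in case (a) the optimal ratio is $1/4$ and every deterministic rule has ratio zero (Schlag and Zapechelnyuk 2021).

### 4.3 One source with known scale

Now let $d_t=\delta^t$, $\bar x=1$ and $0<a<\delta<1$. (If $a\ge\delta$, it is optimal to stop at once.) Define
$$\phi_s(\beta)=\mathrm E[\beta^{N_s}],\qquad\beta_c=\frac{\delta-c}{1-c}\quad\text{for }c\in[0,\delta],$$
with $0^0=1$. Let the *deadline* $T$ solve
$$1-\phi_T(\delta)=\max_{a\le c\le\delta}\Big(1-\frac ac\Big)\phi_T(\beta_c),\tag{5}$$
and put $R=\phi_T(\delta)$. The left-hand side of (5) rises continuously and strictly from 0 to 1. The right-hand side is continuous, nonincreasing, and starts in $(0,1)$. So the solution is unique and positive.

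For $s\in[0,T]$, let the *reservation value* $\theta(s)$ be the smallest $y\ge0$ such that
$$(c-y)\,\phi_s(\beta_c)\le(1-R)\,c\quad\text{for all }c\in[0,\delta].\tag{6}$$
Equivalently,
$$\theta(s)=\max_{0\le c\le\delta}c\left(1-\frac{1-R}{\max\{\phi_s(\beta_c),\,1-R\}}\right).$$
This function is continuous and nonincreasing, and $\theta(T)=a$ by (5). For $y\ge a$, let $\tau(y)=\min\{s:\theta(s)\le y\}$ be the time at which $y$ becomes acceptable.

The *declining reservation rule* draws $\xi$ once and stops at the first $t$ such that
$$t\ge N_{\tau(y_t)}.$$
Its only randomness is a shift of the clock by less than one period.

**Proposition 2.** *Suppose that there is one source, $d_t=\delta^t$, $\bar x=1$ and $0<a<\delta<1$. Then $R^*\le R$. If $a\ge1/23$ or $\delta\le1/2$, then $R^*=R$ and the declining reservation rule is optimal.*

The upper bound comes from environments whose offers are 0 or 1. The function $\theta$ is the lowest reservation value that allows for the possibility of an offer of 1. The main step of the proof shows that the rule does not lose too much by hesitating over intermediate offers.

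Some restriction on the parameters is needed. The proof shows that $R>1/2$, whereas by Theorem 1 the ratio $R^*$ tends to (4) as $a\to0$, and (4) is below $1/2$ when $\delta>1/2$. We do not claim that $1/23$ is the best constant. For $\delta>1/2$ and $a<1/23$, our results place $R^*$ between (4) and $R$.

As $\delta\to1$, equation (5) becomes $1-R=\max_{a\le c<1}(1-a/c)R^{1/(1-c)}$. The next table compares its numerical solution with the ratio that Schlag and Zapechelnyuk (2016) obtain after every history. The gap is much smaller than when the scale is unknown.

| $a$ | 1/6 | 1/4 | 1/3 | 1/2 |
|---|---|---|---|---|
| Ex ante | 0.68 | 0.73 | 0.77 | 0.84 |
| After every history | 0.67 | 0.71 | 0.75 | 0.82 |

### 4.4 An unknown number of offers

In Schlag and Zapechelnyuk (2016), an environment also specifies an unknown number of offers $n\in\{1,2,\dots,\infty\}$, and search ends when they run out. This does not affect the optimal ratios.

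**Proposition 3.** *Corollary 2 and Proposition 2 remain valid, with the same rules, when $n$ is unknown.*

## Appendix

**Proof of Lemma 1.** Let $\mathcal Q$ be the set of nonnegative measures on routes with total mass at most 1. It is convex, and it is compact under pointwise convergence. For each $\varepsilon>0$ only finitely many routes have $d(r)>\varepsilon$, so the left-hand sides of (1) and (2) are continuous on $\mathcal Q$. Unused mass can be placed on the empty route, so allowing $Q\in\mathcal Q$ does not change which $\rho$ are feasible.

The value $\rho=0$ is feasible. No $\rho>1$ is feasible, because $d(r)g_\sigma(r)\le v(\sigma)$ and $v(1,\dots,1)>0$. By compactness there is a largest feasible value $\Gamma$. Let $Q$ be a lottery that attains it.

Fix $F$. For $z\ge a$, put $\sigma_i(z)=1-F_i(z)$. Consider any rule, and let $r$ and $y$ be its final route and value, with $d(r)=0$ if it never stops. We claim that
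$$\mathrm E\big[d(r)\mathbf 1\{y>z\}\big]\le v(\sigma(z)).$$
Generate each potential offer from a coin that determines whether it exceeds $z$, together with independent draws from the two conditional distributions. Condition on the rule's randomization and on all draws from the lower conditional distributions. Until the first success, the rule then follows a fixed sequence of sources. Continuing after that success cannot raise $d$. This proves the claim.

Since $y=a+\int_a^\infty\mathbf 1\{y>z\}\,dz$, it follows that
$$V(F)\le a+\int_a^\infty v(\sigma(z))\,dz.$$
By the same identity, the fixed-sample rule $Q$ earns
$$a\sum_rQ(r)d(r)+\int_a^\infty\sum_rQ(r)d(r)g_{\sigma(z)}(r)\,dz.$$
By (1) and (2), this is at least $\Gamma V(F)$. ∎

**Proof of Lemma 2.** The history implies $K\ge j$. For $l\ge0$, consider the event that $K=j+l$ and that following $r$ produces the observed offers. It is the intersection of three independent events:

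1. The first $j$ labels are nonzero, and the coins on these rungs produce the observed levels. Denote the probability of this event by $C$.
2. The next $l$ labels are nonzero, and all coins on these rungs fail along $r$. For each rung this has probability $\sum_{k\ge1}w_k(1-g_{\sigma^k}(r))=1-G(r)$.
3. The following label is 0, which has probability $w_0$.

So the event has probability $Cw_0(1-G(r))^l$. The rule's own choices, including a decision to stop, contribute a factor that depends on the history but not on $l$. Since $G(r)\ge w_0>0$, Bayes' rule gives
$$\Pr(K=j\mid\text{history})=\Big(\sum_{l\ge0}(1-G(r))^l\Big)^{-1}=G(r).\qquad∎$$

**Proof of Theorem 1.** Lemma 1 gives $R^*\ge\Gamma$. Fix $\rho>\Gamma$.

*Step 1. Choice of the ladder.* No $Q\in\mathcal Q$ satisfies (1) and (2) at $\rho$. By compactness, there are $\sigma^1,\dots,\sigma^J$ such that (2) and the corresponding $J$ instances of (1) are already infeasible.

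Map each $Q$ to the vector of left-hand sides minus right-hand sides of these constraints. The image of $\mathcal Q$ is compact, convex, and disjoint from the nonnegative orthant. Strict separation yields a probability vector $w$ whose inner product with the image is negative and bounded away from zero. The image is bounded, so after a small perturbation we may assume that the weight $w_0$ on (2) is positive. Evaluating at point masses gives
$$\sup_rd(r)G(r)<\rho\,\bar v,\qquad\text{where }\bar v=w_0v_0+\sum_{k=1}^Jw_kv(\sigma^k).$$
Choose $M>1$ and an integer $L$ so large that
$$\sup_rd(r)G(r)+\frac1M<\rho\big(\bar v-(1-w_0)^{L+1}\big).\tag{7}$$
These choices depend on $a$ and $\bar x$ only through $v_0$.

If $a=0$, choose $b>0$ with $bM^L\le\bar x$. If $a>0$, put $b=a$. Then $bM^L\le\bar x$ holds when $\bar x=\infty$, and also when $a/\bar x\le M^{-L}$. In each of these cases, every ladder with $K\le L$ is an admissible environment.

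*Step 2. The individual's payoff.* Take any rule $p$, and extend it arbitrarily to histories with offers above $\bar x$. Let $F$ be drawn from the ladder prior. If the highest observed level is $j$, then the value in hand is at most $bM^j$. Its ratio to $bM^K$ is therefore at most $\mathbf 1\{K=j\}+1/M$. Conditioning on the history at which $p$ stops and applying Lemma 2, we obtain
$$\mathrm E\left[\frac{U^p(F)}{bM^K}\right]\le\sup_rd(r)G(r)+\frac1M.\tag{8}$$

*Step 3. The expert's payoff.* Put $Z=v_0$ if $K=0$, and $Z=v(\sigma^{k_K})$ otherwise. The expert can take the outside option in the first case and search for an offer of level $K$ in the second. Hence $V(F)\ge bM^KZ$. We have $\Pr(K=0)=w_0$ and, for $k\ge1$,
$$\Pr(K\ge1,\ k_K=k)=\sum_{j\ge1}(1-w_0)^{j-1}w_kw_0=w_k.$$
So $\mathrm EZ=\bar v$. Also, $Z\le1$ and $\Pr(K>L)=(1-w_0)^{L+1}$. Since $U^p(F)\ge R^pV(F)$ whenever $K\le L$, and payoffs are nonnegative,
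$$\mathrm E\left[\frac{U^p(F)}{bM^K}\right]\ge R^p\big(\bar v-(1-w_0)^{L+1}\big).$$
Together with (7) and (8), this gives $R^p<\rho$. Thus $R^*\le\rho$ if the scale is unknown or $a/\bar x\le M^{-L}$. As $\rho>\Gamma$ was arbitrary, both assertions follow. ∎

**Proof of Corollary 1.** The displayed constraints are the instances of (1) in which $\sigma$ is a unit vector. Conversely, suppose that they hold, and fix $\sigma$. Let the random set $S$ contain each source $i$ independently with probability $\sigma_i$. Only routes without repetitions contribute, so
$$\sum_rQ(r)d(r)g_\sigma(r)=\mathrm E\sum_{r:\ r\text{ meets }S}Q(r)d(r)\ge\rho\,\mathrm E\max_{i\in S}\bar d_i\ge\rho\,v(\sigma),$$
where the maximum over the empty set is zero. Hence (1) holds, and Theorem 1 applies. ∎

**Proof of Proposition 1.** *Lower bound.* For a stationary sequence of offers, put $f(t)=\mathrm Ey_t$ and interpolate linearly. For $t\ge1$, stationarity gives
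$$f(t+1)-f(t)=\mathrm E(x_{t+1}-y_t)^+\le\mathrm E\big(x_{t+1}-\max\{a,x_2,\dots,x_t\}\big)^+=f(t)-f(t-1).$$
So $f$ is nonnegative and concave, and $f(s)/s$ is nonincreasing.

Let $H$ be a random integer, independent of the offers, with $\Pr(H\ge t)=d_t$. Then $\mathrm EH=m$. Since $y_t$ is nondecreasing, $d_ty_t\le\sum_h\Pr(H=h)y_h$ for every $t$. Therefore, for $0<s\le\bar s$,
$$\mathrm E\Big[\sup_td_ty_t\Big]\le\mathrm Ef(H)\le\frac m{\bar s}f(\bar s)\le\frac msf(s).$$
If $a>0$, the second step is Jensen's inequality. If $a=0$, then $f(0)=0$, and it is Jensen's inequality conditional on $H\ge1$.

The stated probabilities sum to 1 by the definition of $D$. The rule earns $\mathrm Ef(N_s)/D(s)=f(s)/D(s)$. This is at least the fraction $s/(mD(s))$ of $\mathrm E[\sup_td_ty_t]$, which in turn bounds the expert's payoff.

*Upper bound.* By Theorem 1, $R^*=\Gamma$, and we have just shown that this number is positive. Let $Q$ attain $\Gamma$, and put $C=\sum_tQ(t)d_t$. Condition (2) if $a>0$, or condition (1) at $\sigma=1$ if $a=0$, gives $C\bar s\ge\Gamma m$.

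Let $s$ be the mean of the distribution $Q(t)d_t/C$. It is finite because $td_t\le m$. We have $g_\sigma(t)\le\sigma t$, and $v(\sigma)/\sigma\to m$ as $\sigma\to0$. So (1) gives $Cs\ge\Gamma m$. By convexity, $D(s)\le\sum_{t:\,d_t>0}Q(t)/C\le1/C$. Hence
$$\Gamma\le\frac{\min\{s,\bar s\}}{mD(s)}.$$
As $D$ is nondecreasing, this is at most the right-hand side of (3). ∎

**Proof of Corollary 2.** For an integer $k$ and $s\in[k,k+1]$,
$$D(s)=\delta^{-k}\Big(1+\frac{s-k}m\Big).$$
On this interval the derivative of $s/D(s)$ has the sign of $m-k$. If $a>0$, then $\bar s=m$, and (3) is maximized at $s=m$. If $a=0$, then $\bar s=m+1$, and it is maximized at $s=\lceil m\rceil$. This yields both formulas. In case (a),
$$\frac1{R^*}=\Big(1+\frac1m\Big)^{\lfloor m\rfloor}\Big(1+\frac{m-\lfloor m\rfloor}m\Big).$$
This equals 2 for $m\le1$ and lies strictly between 2 and $e$ for $m>1$. The limits follow from $\delta^m\to1/e$. ∎

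**Proof of Proposition 2.** We use the standard solution of the expert's problem (McCall 1970; Weitzman 1979). The expert stops once the value in hand exceeds the cutoff $c$ that solves $c=\delta\,\mathrm E\max\{x,c\}$, and $V(F)=\max\{a,c\}$.

*Step 1. The upper bound.* Take any rule $p$. Let $N\le\infty$ be the random number of offers that it takes if all offers are 0. The environment with only zero offers gives $R^p\le\mathrm E\delta^N$. So we may assume that $\mathrm E\delta^N\ge R$.

Let $c$ attain the maximum in (5), and put $\beta=\beta_c$. Let offers equal 1 with probability $\sigma=1-\beta/\delta$ and 0 otherwise. The expert's cutoff is $\delta\sigma/(1-\beta)=c$, so $V(F)=c$. The individual earns at most what she would earn by stopping at the first 1. Thus
$$U^p(F)\le c-(c-a)\,\mathrm E\beta^N.$$

The points $(\delta^t,\beta^t)$, for $t=0,1,\dots,\infty$, are the vertices of a nondecreasing convex function on $[0,1]$. Indeed, the slopes between successive points are $(\beta/\delta)^t(1-\beta)/(1-\delta)$, which are nonnegative and nonincreasing in $t$. This function maps $R=\phi_T(\delta)$ to $\phi_T(\beta)$. Jensen's inequality gives $\mathrm E\beta^N\ge\phi_T(\beta)$. By (5), $U^p(F)/c\le R$.

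*Step 2. Two estimates.* Fix $s\in[0,T]$ and $u\in[0,\delta]$. Put $A=\phi_s(\delta)$ and $\alpha=\phi_s(\beta_u)$. We claim that
$$\frac{A-u}{1-u}\le\alpha\le\Big(1+\frac{1-A}{A(1-u)}\Big)^{-1}.\tag{9}$$
The function $\phi_s$ is a mixture of powers, so it is convex. It is also a product of nonnegative affine functions, so $1/\phi_s$ is convex where it is finite. Write $\beta_u=1-(1-\delta)\mu$ with $\mu=1/(1-u)\ge1$. As a function of $\mu$, $\phi_s$ equals 1 at $\mu=0$ and $A$ at $\mu=1$. Extending the chords gives $\alpha\ge1-(1-A)\mu$ and $1/\alpha\ge1+(1/A-1)\mu$. This is (9).

Now let $B\in[R,1]$ and $\alpha>0$, and put $E=(B-R)(1-A)/A$. By (9),
$$u\Big(B-\frac{B-R}\alpha\Big)\le u\Big(R-\frac E{1-u}\Big)=R+E-R(1-u)-\frac E{1-u}\le\big(\sqrt R-\sqrt E\big)^2.\tag{10}$$
Taking $B=1$ and maximizing over $u$ gives
$$\theta(s)\le\Big(\sqrt R-\sqrt{(1-R)(1-A)/A}\Big)^2.\tag{11}$$

The right-hand side of (5) is smaller than $\phi_T(\delta)=R$, so $R>1/2$. If $\delta\le1/2$, this implies $T<1$. Next, (11) at $s=T$ gives $a\le(2R-1)^2/R$. This bound is increasing in $R>1/2$ and equals $9/209<1/23$ at $R=11/19$. Hence
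$$a\ge\frac1{23}\quad\text{implies}\quad q:=\frac{1-R}R<\frac8{11}.\tag{12}$$

*Step 3. Reduction to one inequality.* Consider the declining reservation rule in an environment with cutoff $c$. The rule stops by $N_T$, so it earns at least $Ra$. This suffices if $c\le a$.

Let $c>a$. Call an offer *high* if it exceeds $c$, and *low* otherwise. Let $\sigma>0$ be the probability of a high offer. Put $\beta=\delta(1-\sigma)$ and $u=\delta\sigma/(1-\beta)\in(0,\delta]$. Then
$$\beta=\beta_u,\qquad c=u\,\mathrm E[x\mid x>c].$$
Generate the offers from three independent sequences: coins, low values, and high values. (If $\sigma=1$, let the low values be 0.) Let $\eta$ be the time of the first high offer and $z$ its value. Condition on $z$ and on the sequence of low values, leaving $\eta$ and $\xi$ random. It is enough to show that the conditional payoff is at least $Ruz$, since the expectation of $uz$ is $c$.

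Let $\hat y_t\le c$ be the maximum of $a$ and the first $t$ low values. Let $t_0$ be the first $t$ with $\tau(\hat y_t)<t+1$, and put
$$s=\max\{t_0,\tau(\hat y_{t_0})\},\qquad s'=\tau(z),\qquad\alpha=\phi_s(\beta).$$
We have $s'\le s$ because $z>\hat y_{t_0}$. We also have $s\le T$, because $t_0\ge1$ implies $t_0\le\tau(\hat y_{t_0-1})\le T$.

If all offers are low, the rule continues before $t_0$. It stops at $t_0$ if $s+\xi<t_0+1$, and otherwise it stops at $t_0+1$. So it stops exactly at $N_s$, with a value of at least $\hat y_{t_0}\ge\theta(s)$. This is what happens when $\eta>N_s$. When $\eta\le N_s$, the rule receives $z$ and stops no later than $\max\{\eta,N_{s'}\}$. Moreover,
$$\mathrm E\big[\delta^{N_s}\mathbf 1\{\eta>N_s\}\big]=\alpha,\qquad\mathrm E\big[\delta^\eta\mathbf 1\{\eta\le N_s\}\big]=u(1-\alpha).$$

Suppose first that $s'\le1$. Then $N_{s'}\le\eta$, and the conditional payoff is at least
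$$zu(1-\alpha)+\theta(s)\alpha\ge z\big(u-(u-\theta(s))\alpha\big)\ge Ruz,$$
by $z\le1$ and (6). This completes the proof for $\delta\le1/2$, since then $T<1$.

Suppose now that $s'>1$. Then $z=\theta(s')$ by continuity of $\theta$. Put $A=\phi_s(\delta)$ and $B=\phi_{s'}(\delta)$, so that $R\le A\le B<\delta$. We have $\max\{\eta,N_{s'}\}\le\eta+\lfloor s'\rfloor$ and $\delta^{\lfloor s'\rfloor}\ge B$. So the conditional payoff is at least
$$Bzu(1-\alpha)+\theta(s)\alpha.$$
If $\alpha=0$, this is at least $Ruz$. If $\alpha>0$, it remains to prove that
$$\theta(s)\ge\theta(s')\cdot u\Big(B-\frac{B-R}\alpha\Big).\tag{13}$$

*Step 4. Proof of (13) for $a\ge1/23$.* Define $\lambda,\gamma\in(0,1]$ and $\omega\in[0,1)$ by
$$\frac{1-A}A=q\lambda^2,\qquad\frac{1-B}B=q\gamma^2,\qquad\omega^2=\frac{1-\gamma^2}{1+q\gamma^2}.$$
Then $B-R=(1-R)\omega^2$. Inequality (11) at $s'$ and inequality (10) give
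$$\theta(s')\le R(1-q\gamma)^2,\qquad u\Big(B-\frac{B-R}\alpha\Big)\le R(1-q\omega\lambda)^2.$$
To bound $\theta(s)$ from below, apply (6) and the first inequality in (9) at the point $c_0=A(1-q\lambda)$, which lies in $(0,A)\subset[0,\delta]$. This gives
$$\theta(s)\ge c_0\Big(R-\frac{(1-R)(1-A)}{A-c_0}\Big)=AR(1-q\lambda)^2\ge R^2(1-q\lambda)^2.$$
Hence (13) follows from
$$(1-q\gamma)(1-q\omega\lambda)\le1-q\lambda\quad\text{for all }\lambda\in[0,1].$$

Both sides are affine in $\lambda$, and the inequality holds at $\lambda=0$. At $\lambda=1$ it reads $1-\gamma\le\omega(1-q\gamma)$, which holds for $\gamma=1$. For $\gamma<1$, squaring shows that it is equivalent to the nonnegativity of
$$(1+\gamma)(1-q\gamma)^2-(1-\gamma)(1+q\gamma^2)=\gamma\big[2(1-q)-q(3-q)\gamma+q(1+q)\gamma^2\big].$$
The quadratic in brackets has discriminant $q(q^3+2q^2+9q-8)$. The cubic factor is increasing for $q>0$ and equals $-16/1331$ at $q=8/11$. By (12) the discriminant is negative, so the quadratic is positive. ∎

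**Proof of Proposition 3.** The upper bounds use only $n=\infty$. It remains to verify the guarantees for finite $n$.

For Corollary 2, repeat the lower bound in Proposition 1 with $y_{\min\{t,n\}}$ in place of $y_t$. The function $f(\min\{t,n\})$ is still concave. If the offers run out before the planned sample is complete, the earlier stop only raises the discount factor.

For Proposition 2, recall that with free recall the expert's cutoff $c$ does not depend on $n$ (see Schlag and Zapechelnyuk 2016, Section 2.2). The case $c\le a$ is unchanged. If $c>a$, condition on the low values and define $s$ as in Step 3.

If $s\le n$, the rule stops by period $n$ in any case. Its conditional payoff, averaged over $z$, is therefore still at least $Rc$. The expert's conditional payoff is $c(1-\beta^n)+\beta^n\hat y_n\le c$.

If $s>n$, the rule sees every offer that the expert sees, and it stops by $N_T$. Its payoff is therefore at least $\delta^{N_T}$ times the expert's payoff. The factor $\delta^{N_T}$ is independent of the offers and has mean $R$. ∎
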